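\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the element-wise error bounds\\ for the fused lasso and the group fused lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of T.~Zhang's element-wise error bound for the fused lasso, with one of its three terms halved. The proof is a single induction along the running sum of the residuals. It needs no auxiliary optimization problem, no level-set formula and no case analysis. The same induction applies to the group fused lasso, where it gives a short proof of Zhang's multivariate bound, removes the restrictions on the regularization parameter $\lambda$, and improves a term of order $1/\sqrt{\lambda}$ to the order $1/\lambda$ that Zhang conjectured.
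\end{abstract}

\section{Introduction}

In change point detection, one observes a noisy sequence whose mean is constant between a few unknown locations, and tries to recover both the mean and the locations. A standard tool is least squares with a total variation penalty \cite{ROF}, known in statistics as the fused lasso \cite{TSRZK}. Much of its theory concerns the sum of squared errors. Zhang \cite{Zhang} bounded the error at every index, for every value of the regularization parameter, and deduced guarantees for estimation and for change point screening. That paper also gives a weaker bound for vector-valued signals, by a much longer argument. For scalar signals, later work \cite{ZC,Chatterjee,CG} replaced the original proof by an argument based on level sets of the fit.

The purpose of this paper is to prove both of Zhang's bounds with one idea. Think of the running sum of the residuals as the level in a reservoir of capacity $\lambda$. The fit can rise only when the reservoir is full, and can fall only when it is empty. If the fit rises too far above the signal, then the reservoir is full at that moment and the noise is too weak to empty it. So the fit never falls again, and the reservoir overflows, which is impossible.

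Section~\ref{sec:background} fixes the notation and describes the earlier proofs. Section~\ref{sec:fused} proves the main theorem of \cite{Zhang}, and Section~\ref{sec:gfl} treats the group fused lasso. No result from the cited papers is assumed.

\section{Mathematical Background and Context}\label{sec:background}

\subsection{Background}

We observe
\[
y_i=x_i+\epsilon_i\in\reals^p,\qquad 1\le i\le n,
\]
where the $\epsilon_i$ are independent $N(0,\sigma^2I_p)$ vectors and $\sigma>0$. There are indices $1=n_1<\dots<n_{K+1}=n+1$ such that the signal $x$ is constant on each \emph{segment} $\{n_k,\dots,n_{k+1}-1\}$. The length of this segment is $m_k=n_{k+1}-n_k$. If $i$ belongs to segment $k(i)$, its distance to the nearer end of that segment is
\[
d_i=\min\bigl(i+1-n_{k(i)},\;n_{k(i)+1}-i\bigr).
\]
For $\lambda>0$ the estimator is
\begin{equation}\label{eq:opt}
(\hat x_1,\dots,\hat x_n)=\argmin_{\theta_1,\dots,\theta_n\in\reals^p}\;\sum_{i=1}^n\|\theta_i-y_i\|^2+\lambda\sum_{i=1}^{n-1}\|\theta_{i+1}-\theta_i\|,
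\end{equation}
where the norm is Euclidean. It is the fused lasso when $p=1$ and the group fused lasso in general. We write $e_i=\hat x_i-x_i$ for its error.

The minimizer is unique by strict convexity. Hence negating the data negates the fit, and reversing the order of the data reverses the fit.

\subsection{Existing theoretical results}\label{sec:existing}

Bounds on $\sum_i e_i^2$ for $p=1$ appear in \cite{MvdG,HL,DHL,LSRT,GLCS}. Zhang's main theorem \cite[Theorem 3.1]{Zhang} is element-wise. For $M=2\sigma\sqrt{\log n+\log t}$, it states that with probability at least $1-1/t^2$,
\begin{equation}\label{eq:zhang}
|e_i|\le\max\left(\frac{M}{\sqrt{d_i}},\;\frac{M^2}{4\lambda},\;\frac{2\lambda}{m_{k(i)}}+\frac{2M}{\sqrt{m_{k(i)}}}\right)\qquad\text{for all }i.
\end{equation}
The proof passes to an auxiliary problem on one segment with prescribed boundary values, excludes large local extrema, and then treats each possible shape of the solution.

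The simplest earlier proof that we know of is the level-set argument of Zhang and Chatterjee \cite[Lemma 7]{ZC}. One takes the largest interval $I$ around $i$, within the segment of $i$, on which the fit is at least $\hat x_i$. Optimality bounds $\hat x_i$ by the average of the data over $I$ plus a boundary correction. The correction is then evaluated according to whether $I$ reaches neither end of the segment, one end, or both. Chatterjee \cite{Chatterjee} developed this argument into an exact minmax formula for $\hat x_i$. Chatterjee and Ghoshal \cite{CG} extended the formula to graphs and wrote the correction as a single signed count of edges. To obtain \eqref{eq:zhang} from these formulas, one still goes through the possible positions of $I$.

For general $p$, let $M=\sigma\max\bigl(\sqrt{8(\log n+\log t)+p},\,2\sqrt p\bigr)$ and assume that $625M\le\lambda<\min_k(7m_k-\sqrt{m_k})M$. Then \cite[Theorem 4.1]{Zhang} states that with probability at least $1-1/t^2$,
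\begin{equation}\label{eq:zhanggroup}
\|e_i\|\le\max\left(\frac{4\bigl(M\sqrt{m_{k(i)}/2}+\lambda\bigr)}{m_{k(i)}},\;\frac{50M}{\sqrt{m_{k(i)}}},\;\frac{25\sqrt5\,M}{\sqrt{d_i}},\;125\sqrt{\frac{M^3}{\lambda}}\right).
\end{equation}
Its proof tracks the angles between jumps of the fit through four lemmas with nested cases. Zhang conjectured that the last term can be improved to order $1/\lambda$. We know of no later proof of \eqref{eq:zhanggroup} and no earlier proof of the conjecture.

Several of our ingredients come from earlier work. The noise condition \eqref{eq:noise} and its verification by a union bound follow \cite{Zhang}. Lemma~\ref{lemma:kkt} is the classical optimality condition behind the taut string \cite{MvdG,DK}; for its vector form see \cite{BV,FPAC}. Following the residual sums forward from a jump is the principle of the algorithms in \cite{DK,Condat}. Finally, one subcase in the proof of \cite[Lemma 4.7]{Zhang} shows by induction that a projection of the fit is monotone once it exceeds $M$, so that it dominates each single noise term. Our induction starts at a jump and uses the residual sum accumulated there to absorb the noise. This lets it run at the level of the final bound.

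\section{Fused lasso}\label{sec:fused}

In this section $p=1$, except in Lemma~\ref{lemma:kkt}. We state the theorem, reduce it to a deterministic statement in Section~\ref{sec:reduction}, and prove that statement in Section~\ref{sec:core}.

\subsection{Main result for the fused lasso}

\begin{thm}\label{thm:fused}
Let $t>1$ and $M=2\sigma\sqrt{\log n+\log t}$. With probability at least $1-1/t^2$, for all $\lambda>0$ and all $1\le i\le n$,
\begin{equation}\label{eq:main}
|\hat x_i-x_i|\le\max\left(\frac{M}{\sqrt{d_i}},\;\frac{M^2}{4\lambda},\;\frac{\lambda}{m_{k(i)}}+\frac{M}{\sqrt{m_{k(i)}}}\right).
\end{equation}
\end{thm}

This is \eqref{eq:zhang} with its last term divided by two. The level-set argument can also be made to give these constants, so the contribution of this section is the proof.

\subsection{Proof of Theorem~\ref{thm:fused}}\label{sec:reduction}

Theorem~\ref{thm:fused} is the combination of the next two statements.

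\begin{thm}\label{thm:det}
Let $M>0$, and suppose that
\begin{equation}\label{eq:noise}
\Bigl\|\sum_{j\in I}\epsilon_j\Bigr\|\le M\sqrt{|I|}\qquad\text{for every interval $I$ of indices.}
\end{equation}
Then \eqref{eq:main} holds for all $\lambda>0$ and all $i$.
\end{thm}

\begin{lemma}\label{lemma:prob}
For $M$ as in Theorem~\ref{thm:fused}, condition \eqref{eq:noise} holds with probability at least $1-1/t^2$.
\end{lemma}

\begin{proof}
The sum over $I$ has law $N(0,\sigma^2|I|)$, so it violates \eqref{eq:noise} with probability at most $\exp(-M^2/2\sigma^2)=(nt)^{-2}$. There are at most $n^2$ nonempty intervals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:core}

Let $z_j=\sum_{k\le j}(\hat x_k-y_k)$, $0\le j\le n$, be the running sum of the residuals.

\begin{lemma}\label{lemma:kkt}
In any dimension $p$, we have $z_0=z_n=0$ and $\|z_j\|\le\lambda/2$ for all $j$. Moreover,
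\[
z_j=\frac\lambda2\,\frac{\hat x_{j+1}-\hat x_j}{\|\hat x_{j+1}-\hat x_j\|}\qquad\text{whenever }\hat x_{j+1}\ne\hat x_j.
\]
\end{lemma}

\begin{proof}
Let $1\le j<n$ and $D=\hat x_{j+1}-\hat x_j$. Adding $w$ to each of $\hat x_1,\dots,\hat x_j$ changes the objective in \eqref{eq:opt} by
\[
2\ip{z_j}{w}+j\|w\|^2+\lambda\bigl(\|D-w\|-\|D\|\bigr)\ge0.
\]
If $D\neq0$, the gradient at $w=0$ vanishes, which is the stated formula. If $D=0$, taking $w=-\delta z_j$ with $\delta\downarrow0$ gives $\|z_j\|\le\lambda/2$. For $j=n$ the penalty does not change, so $z_n=0$.
\end{proof}

For $p=1$, then, the fit can rise only where $z_j=\lambda/2$ and can fall only where $z_j=-\lambda/2$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Shift all indices, including those of $z$, so that the segment containing $i$ is $\{1,\dots,m\}$. On this segment $e$ and $\hat x$ have the same increments. Let $h$ be the right side of \eqref{eq:main} and put $\varphi(\ell)=h\ell-M\sqrt\ell$. The three terms in $h$ give
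\[
\varphi(\ell)\ge0\ \text{ for }\ell\ge d_i,\qquad
\varphi(\ell)\ge-\frac{M^2}{4h}\ge-\lambda\ \text{ for }\ell\ge0,\qquad
\varphi(m)\ge\lambda.
\]
Since $z_j-z_{j-1}=e_j-\epsilon_j$, condition \eqref{eq:noise} shows that for $0\le a<b\le m$,
\begin{equation}\label{eq:key}
e_{a+1},\dots,e_b>h\quad\Longrightarrow\quad z_b>z_a+\varphi(b-a).
\end{equation}

Suppose that $e_i>h$. As $z_m-z_0\le\lambda\le\varphi(m)$, \eqref{eq:key} shows that $e_j\le h$ for some $j$ in the segment, and by reversing the data we may assume that $j<i$. Thus $e_a\le h<e_{a+1}$ for some $1\le a<i$. The fit rises at $a$, so $z_a=\lambda/2$.

If $e_{a+1},\dots,e_b>h$ and $b<m$, then $z_b>\lambda/2-\lambda=-\lambda/2$ by \eqref{eq:key}. So the fit cannot fall at $b$, and $e_{b+1}>h$ too. By induction, $e_{a+1},\dots,e_m>h$. But $m-a\ge d_i$, so \eqref{eq:key} gives $z_m>\lambda/2$, contradicting Lemma~\ref{lemma:kkt}.

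Hence $e_i\le h$. Negating the data gives $-e_i\le h$.
\end{proof}

\subsection{Discussion}

The level-set proof is already short, and it rests on the same optimality conditions and the same three numerical inequalities as ours. What is saved here is the selection of a maximal interval, the formula for its boundary correction, and the split according to its position. The first and last segments need no separate remark, because the ends of a segment enter only through $|z_0|,|z_m|\le\lambda/2$. The saving is much larger for vectors, as the next section shows.

The three inequalities themselves cannot be relaxed, since each term of \eqref{eq:main} is attained under \eqref{eq:noise}. To see this, take a segment of length $m$ with signal $0$, between two segments of length one with signal values $\pm L$, where $L$ is large. Let the noise be $M/\sqrt\ell$ on an interval $I$ of length $\ell$ in the middle segment, and zero elsewhere. Then \eqref{eq:noise} holds. In each of the following examples, the fit on the middle segment has the stated value on $I$ and is zero off $I$.
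\begin{center}
\begin{tabular}{lll}
outer values & interval $I$ & fit on $I$\\ \hline
$L,\ -L$ & the first $d$ indices & $M/\sqrt d$\\
$-L,\ -L$ & length $4\lambda^2/M^2$, if this is an integer at most $m$ & $M^2/(4\lambda)$\\
$L,\ L$ & the whole segment & $\lambda/m+M/\sqrt m$
\end{tabular}
\end{center}
Indeed, with the two outer values moved toward zero by $\lambda/2$, these fits satisfy the conditions of Lemma~\ref{lemma:kkt}. Those conditions say that zero is a subgradient of the objective, so they are sufficient for optimality.

\section{Group fused lasso}\label{sec:gfl}

In any dimension, the bound of Theorem~\ref{thm:fused} holds up to absolute constants, once $M$ is adjusted to the size of the noise.

\begin{thm}\label{thm:gfl}
Let $t>1$ and $M=\sigma\max\bigl(\sqrt{8(\log n+\log t)+p},\,2\sqrt p\bigr)$. With probability at least $1-1/t^2$, for all $\lambda>0$ and all $1\le i\le n$,
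\begin{equation}\label{eq:maingroup}
\|\hat x_i-x_i\|\le\max\left(\frac{2M}{\sqrt{d_i}},\;\frac{2M^2}{\lambda},\;\frac{3\lambda}{m_{k(i)}}+\frac{5M}{\sqrt{m_{k(i)}}}\right).
\end{equation}
\end{thm}

The middle term has the order conjectured in \cite{Zhang}. The theorem also implies \eqref{eq:zhanggroup}, because $2M^2/\lambda\le\sqrt{M^3/\lambda}$ when $\lambda\ge625M$, and
\[
\frac{3\lambda}{m}+\frac{5M}{\sqrt m}=\frac34\cdot\frac{4\lambda}{m}+\frac14\cdot\frac{20M}{\sqrt m}\le\max\left(\frac{4\lambda}{m},\frac{20M}{\sqrt m}\right).
\]

\begin{cor}
On the event of Theorem~\ref{thm:gfl},
\[
\sum_{i=1}^n\|\hat x_i-x_i\|^2\le\frac{4nM^4}{\lambda^2}+\sum_{k=1}^K\left(\frac{18\lambda^2}{m_k}+M^2(58+8\log m_k)\right).
\]
\end{cor}

\begin{proof}
Bound the square of the maximum in \eqref{eq:maingroup} by the sum of the three squares. On a segment of length $m$, we have $\sum_i1/d_i\le2(1+\log m)$ and $m(3\lambda/m+5M/\sqrt m)^2\le18\lambda^2/m+50M^2$.
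\end{proof}

\subsection{Proof of Theorem~\ref{thm:gfl}}

As before, the theorem is the combination of a deterministic statement and a union bound.

\begin{thm}\label{thm:detgroup}
If \eqref{eq:noise} holds for some $M>0$, then \eqref{eq:maingroup} holds with this $M$ for all $\lambda>0$ and all $i$.
\end{thm}

\begin{lemma}
For $M$ as in Theorem~\ref{thm:gfl}, condition \eqref{eq:noise} holds with probability at least $1-1/t^2$.
\end{lemma}

\begin{proof}
For a fixed interval $I$, the variable $X=\|\sum_{j\in I}\epsilon_j\|^2/(\sigma^2|I|)$ has law $\chi^2_p$, so $\mathbb E\exp(3X/8)=2^p$. The number $s=M^2/\sigma^2$ satisfies $s/8\ge p/2$ and $s/4\ge2\log(nt)+p/4$. By Markov's inequality,
\[
\Pr(X>s)\le2^p\exp(-3s/8)\le2^p\exp(-3p/4)\,(nt)^{-2}\le(nt)^{-2}.
\]
Now sum over at most $n^2$ intervals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detgroup}}

Assume \eqref{eq:noise}, and again shift the indices so that the segment containing $i$ is $\{1,\dots,m\}$. The next lemma is the induction of Section~\ref{sec:core}, projected on one direction.

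\begin{lemma}\label{lemma:direction}
Let $1\le a<m$, and let $v$ be a unit vector with $g:=\ip{z_a}{v}>0$. Then
\[
\ip{e_a}{v}\le\ip{e_{a+1}}{v}\le r:=\max\left(\frac{M^2}{4g},\;\frac{\lambda/2-g}{m-a}+\frac{M}{\sqrt{m-a}}\right).
\]
\end{lemma}

\begin{proof}
For $1\le b<m$, Lemma~\ref{lemma:kkt} shows that $e_{b+1}-e_b$ is a nonnegative multiple of $z_b$. So $\ip{z_b}{v}>0$ implies $\ip{e_b}{v}\le\ip{e_{b+1}}{v}$. Taking $b=a$ gives the first inequality.

Suppose that $\ip{e_{a+1}}{v}>r$. If $a<b\le m$ and $\ip{e_j}{v}>r$ for all $a<j\le b$, then by \eqref{eq:noise},
\[
\ip{z_b}{v}>g+r(b-a)-M\sqrt{b-a}\ge g-\frac{M^2}{4r}\ge0.
\]
Hence $\ip{e_{b+1}}{v}>r$ too, provided that $b<m$. By induction the display holds for $b=m$, where it gives $\ip{z_m}{v}>g+r(m-a)-M\sqrt{m-a}\ge\lambda/2$. This contradicts Lemma~\ref{lemma:kkt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detgroup}]
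By reversing the data we may assume that $i\le(m+1)/2$, so that $d_i=i$. Let $h$ be the right side of \eqref{eq:maingroup}, and suppose that $\|e_i\|>h$. We find a jump of the fit and apply Lemma~\ref{lemma:direction} there, once to the left and once to the right.

Let $a\le m$ be the largest index with $e_i=e_{i+1}=\dots=e_a$, and let $q=a-i+1$. Since $qe_i=z_a-z_{i-1}+\sum_{j=i}^a\epsilon_j$, we have $h<\|e_i\|\le\lambda/q+M/\sqrt q$, which forces $q<m/3$. Therefore $a=i-1+q<5m/6$. In particular $a<m$, so the fit jumps at $a$, and $z_a=\frac\lambda2u$ for a unit vector $u$. Put $w=e_a/\|e_a\|$.

Reversing the data replaces $e_j$ by $e_{m+1-j}$. Because the residuals of the whole sample sum to zero, it replaces $z_j$ by $-z_{m-j}$. Apply Lemma~\ref{lemma:direction} to the reversed data at the index $m-a$, with $v=-u$ and $g=\lambda/2$. As $a\ge d_i$, this gives
\[
-\ip{e_a}{u}\le\max\left(\frac{M^2}{2\lambda},\frac{M}{\sqrt a}\right)\le\frac h2<\frac{\|e_a\|}{2}.
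\]
Thus $\ip uw>-1/2$, and the bisector $v=(u+w)/\|u+w\|$ satisfies
\[
\ip uv=\ip wv=\sqrt{\frac{1+\ip uw}{2}}>\frac12.
\]
Now apply Lemma~\ref{lemma:direction} to the unreversed data at the index $a$, with this $v$. Here $g>\lambda/4$ and $m-a>m/6$, so
\[
\frac h2<\frac{\|e_a\|}{2}<\ip{e_a}{v}\le\max\left(\frac{M^2}{\lambda},\;\frac{3\lambda}{2m}+\frac{\sqrt6\,M}{\sqrt m}\right)\le\frac h2,
\]
a contradiction.
\end{proof}

\section{Conclusion}

Both element-wise bounds of \cite{Zhang} follow from a union bound, the optimality conditions, and an induction that starts at a jump of the fit. For scalar signals the resulting constants are the best possible under \eqref{eq:noise}. For vector signals the bound has the same form for every $\lambda>0$, and it depends on the dimension only through $M$. We have not tried to optimize the constants in the vector case.

\end{document}
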